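# Sharp Limits to Weight Smoothing for Finite Population Prediction When the Sample Likelihood Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional empirical likelihood estimator of Chaudhuri and Handcock replaces each inclusion probability by its conditional mean given the observed variables. In their framework an inclusion probability may depend on unreleased design variables of the whole population. We determine how well a finite population parameter can then be predicted if the data, true weights included, have exactly the law they would have under Poisson sampling. We assume a scalar, asymptotically linear parameter and inclusion probabilities bounded away from zero and one. The design may depend on the population law and on perfect proxies of the responses.

We find the sharp range of the prediction variance of the estimator. It is a single point only when smoothing the weights has no first-order effect. We also find the local asymptotic minimax risk over all predictors, and a necessary and sufficient condition for smoothing to lower it. When weights and observed variables are independent, the unsmoothed Hájek estimator is minimax exactly when the squared coefficient of variation of the sampled weights is at most the sampling fraction.

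## 1. Introduction

A survey is used both to estimate a model parameter and to predict the value a census would give it. It is customary to use one statistic for both purposes, and to pass from the first variance to the second by a finite population correction. Rubin-Bleuer and Schiopu Kratina (2005) give a joint model and design framework for this practice. Chiba and Morikawa (2026) show that it is efficient under a broad class of non-informative designs: the same estimators are optimal for both targets, and the two bounds differ by the variance of the census value.

Under informative sampling one may work with the distribution of an observation given its selection (Pfeffermann, Krieger and Rinott, 1998; Sverchkov and Pfeffermann, 2004). This leads to smoothed weights, studied by Beaumont (2008) and Kim and Skinner (2013). Morikawa, Terada and Kim (2025) give efficiency bounds for model parameters under informative Poisson sampling.

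Chaudhuri and Handcock (2018) derive a smoothed estimator $\hat\theta_{CE}$ from a composite empirical likelihood. They treat each inclusion probability as a function of the design variables of *all* units, not all of which are released. In their Section 5.3 they propose $\hat\theta_{CE}$ as a predictor of the census value and leave its prediction variance open. They report that the factor $1-n/N$ seems inaccurate. As missing ingredients they name the dependence between sampled observations and the association between observations and weights.

In this article we ask how far this programme can be taken in a very favourable case. We call a survey *exact* if its data, true weights included, have the same law as under Poisson sampling. The composite likelihood is then the true conditional likelihood. Even so, the prediction variance of $\hat\theta_{CE}$ is in general not identified, and we find its sharp range. We then compute the minimax prediction risk over exact surveys. Below an explicit threshold, no predictor can guarantee any first-order gain over the raw weights, even if the conditional law of the weights is known.

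This is consistent with Beaumont's (2008) variance reduction, which smooths a weight by conditioning on the responses of the whole population. Our results measure how much of that gain survives when the weight model is known to hold only in the sample.

The closest earlier construction we know is that of Shirota (2026). He selects two of four sites in a Gaussian field by mechanisms that share their observation law and inclusion probabilities, yet rank two fixed predictors in opposite orders. It is an existence result and does not bound the size of the effect. Like him, we use compactly supported perturbations with vanishing integrals. We show that such perturbations generate every admissible limit law, and this is what gives sharp constants. That dependent thinning can leave an exactly independent sample is known from Angel, Holroyd and Soo (2011).

Section 2 specifies the model and designs. Section 3 characterises the joint limits of sample and population frequencies. Section 4 gives the bounds, and Section 5 evaluates them in closed form in a special case. All proofs are in the Appendix.

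## 2. Model and Design Specification

### 2.1. Basic assumptions and notation

Let $F$ be the law of a pair $(V,\pi)$, where $V$ is a random vector of survey variables and $\pi$ is an inclusion probability. Given the pair, let $I$ be Bernoulli($\pi$). The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote expectation, inner product and $L^2$ norm for this single unit.

**Assumption 1** (Bounded weights). For some $\delta>0$, $\delta\le\pi\le1-\delta$.

Put
$$f=E\pi,\qquad \nu=E[\pi\mid V],\qquad \omega=E[1/\pi\mid V],\qquad \kappa=\nu\omega-1 .$$
Here $f$ is the expected sampling fraction and $\nu$ is the *conditional visibility*. Among selected units with a given $V$, the weight $1/\pi$ has mean $1/\nu$ and squared coefficient of variation $\kappa$.

### 2.2. Design specification

A *survey* of $\mathcal P=\{1,\dots,N\}$ consists of i.i.d. pairs $(V_i,D_i)$ and a random set $\mathcal S\subseteq\mathcal P$ that is independent of $V_{\mathcal P}$ given the design variables $D_{\mathcal P}$. We write $E_N$ for expectation under a survey, and set
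$$I_i=1\{i\in\mathcal S\},\qquad \pi_S=\Pr(S\subseteq\mathcal S\mid D_{\mathcal P}),\qquad \pi_i=\pi_{\{i\}}.$$
The *data* are $N$, $\mathcal S$ and the pairs $(V_i,\pi_i)$ for $i\in\mathcal S$. In the *Poisson survey* the triples $(V_i,\pi_i,I_i)$ are independent copies of $(V,\pi,I)$.

**Definition.** A survey is *exact for $F$* if $V_{\mathcal P}$ and the data each have the same law as in the Poisson survey.

The sample size is therefore random. We do not restrict the association between $D_i$ and $V_i$. As in Chaudhuri and Handcock (2018), the design may depend on unknown parameters, here on $F$.

**Lemma 2.1.** *In an exact survey:*

1. *each $(V_i,\pi_i)$ has law $F$, and $E_N[\pi_S\mid V_S]=\prod_{i\in S}\nu(V_i)$ for every $S\subseteq\mathcal P$;*
2. *given $\mathcal S$, the sampled $V_i$ are i.i.d. with density $\nu/f$ relative to the law of $V$;*
3. *Assumptions 1–3 of Chaudhuri and Handcock (2018) hold.*

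The population pairs $(V_i,\pi_i)$ need not be independent, because $\pi_i$ depends on all of $D_{\mathcal P}$.

### 2.3. Parameter specification

Let $\theta_0$ be a scalar parameter and let $\theta_{\mathcal P}$, a function of $V_{\mathcal P}$, be its census value. Let $\hat\theta_{CE}$ and $\hat\theta_H$ be the estimators with weights $1/\nu(V_i)$ and $1/\pi_i$ respectively. For a function $T$ of one unit write $\mathbb G_NT=N^{-1/2}\sum_{i\in\mathcal P}T(V_i,\pi_i,I_i)$.

**Assumption 2** (Linearisation). There is $g=g(V)$ with $Eg=0$ and $0<Eg^2<\infty$ such that, in the Poisson survey,
$$\sqrt N\big(\theta_{\mathcal P}-\theta_0,\ \hat\theta_{CE}-\theta_0,\ \hat\theta_H-\theta_0\big)=\mathbb G_N\big(g,\ Ig/\nu,\ Ig/\pi\big)+o_p(1).$$

This is the usual expansion for a coordinate of the root of smooth, just-identified estimating equations. For a mean, $g=Y-\theta_0$. Each of the three expansions involves only $V_{\mathcal P}$ or only the data, so they hold along every sequence of exact surveys.

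## 3. A characterisation of the joint limit laws

In this section only, $F$ has finite support $\mathcal X$ and probability vector $p$, and $V$ is not constant.

Let $a$ count the sampled units in each cell of $\mathcal X$, and let $a/\pi$ divide each count by the inclusion probability of its cell. Let $c$ count the population units with each value of $V$. Let $L$ be the linear map that adds up the cells sharing a value of $V$. Define
$$x_N=N^{-1/2}(a/\pi-Np),\qquad y_N=N^{-1/2}(c-NLp).$$
The coordinates of $y_N$ sum to zero, and we drop the last one when speaking of densities. In the Poisson survey, $(x_N,y_N)$ converges to a non-degenerate Gaussian law $\gamma_0$.

The vector $(x_N,y_N)$ lies on a rectangular grid. Its *jittered* version is obtained by adding an independent variable that is uniform on a grid cell.

**Theorem 3.1.** *A law $\gamma$ is the limit of $(x_N,y_N)$ along some sequence of exact surveys if and only if*
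$$\gamma\text{ has the same }x\text{- and }y\text{-marginals as }\gamma_0,\quad\text{and}\quad E_\gamma[Lx\mid y]=y. \tag{1}$$
*If $\gamma$ satisfies (1) and has a density, the surveys can be chosen so that the jittered vectors converge in total variation. The same holds when the $N$th survey is to be exact for a vector $p^{(N)}\to p$ on $\mathcal X$, with $p^{(N)}$ used for centring.*

Thus the only link between sample and population that exactness preserves in the limit is the design unbiasedness of Horvitz–Thompson totals of functions of $V$. Smoothed totals do not inherit this link.

## 4. Asymptotic bounds for prediction

We return to a general $F$. Assumptions 1 and 2 are in force from here on.

### 4.1. The range of the prediction variance

For $u\in L^2(F)$ put $T_u=Iu/\pi-Eu$. Then
$$\langle T_u,T_{u'}\rangle=E[uu'/\pi]-Eu\,Eu',\qquad \langle T_u,g\rangle=E[ug].$$
By Assumption 1, $\|T_u\|$ and $\|u\|$ are equivalent norms. Hence
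$$\mathcal O=\{T_u:u\in L^2(F)\}\qquad\text{and}\qquad\mathcal H=\{T_m\in\mathcal O:m=m(V)\}$$
are closed subspaces. Let $P$ be the orthogonal projection on $\mathcal H$ and let $Q=1-P$. Elements of $\mathcal O$ are constant on $\{I=0\}$, so $Qg\neq0$. For $T\in\mathcal O$ define
$$R_\pm(T)=\|P(T-g)\|^2+\big(\|QT\|\pm\|Qg\|\big)^2. \tag{2}$$

**Theorem 4.1.** *Let $T\in\mathcal O$.*

1. *For every $N$ and every exact survey, $R_-(T)\le E_N(\mathbb G_NT-\mathbb G_Ng)^2\le R_+(T)$.*
2. *For every $R\in[R_-(T),R_+(T)]$ there are exact surveys along which $\mathbb G_NT-\mathbb G_Ng\Rightarrow N(0,R)$.*

**Corollary 4.1.** *Let $T_{CE}=Ig/\nu$. Along sequences of exact surveys, the variances of the limit laws of $\sqrt N(\hat\theta_{CE}-\theta_{\mathcal P})$ fill precisely the interval $[R_-(T_{CE}),R_+(T_{CE})]$. This interval is a point if and only if $g\kappa=0$ almost surely. Otherwise no estimator of the limiting variance is consistent along all such sequences, even if $F$ is known.*

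The source of the ambiguity is the dependence of $\pi_i$ on other units. If the population pairs $(V_i,\pi_i)$ of an exact survey are independent, conditioning on them gives $E_N[\mathbb G_NT_u\,\mathbb G_Ng]=E[ug]$. The variance then takes its Poisson value $E[g^2(1/\nu-1)]$.

### 4.2. A minimax bound for all predictors

Let $\mathcal F_{N,K}$ be the set of laws $(1+s/\sqrt N)\,dF$ with $s=s(V)$, $Es=0$ and $|s|\le K$. They all have the same conditional law of $\pi$ given $V$. For a sequence of possibly randomised predictors $\tilde\theta_N$ based on the data, define
$$\mathcal R(\tilde\theta)=\lim_{K\to\infty}\liminf_{N\to\infty}\ \sup\ E_N\min\{N(\tilde\theta_N-\theta_{\mathcal P})^2,K\}.$$
The supremum is over all surveys that are exact for some law in $\mathcal F_{N,K}$. Put
$$\mathcal A=\{T_u:\ E[u\mid V]-g\text{ is constant}\},\qquad M=\min_{T\in\mathcal A}R_+(T).$$

**Theorem 4.2.**

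1. *Every sequence of predictors satisfies $\mathcal R(\tilde\theta)\ge M$.*
2. *The minimum $M$ is attained at an element of the form*
$$T^*=Ig/\nu+Ih(V)(1/\pi-1/\nu)+k(I/\pi-1),\qquad k\in\mathbb R. \tag{3}$$
*Any predictor with $\sqrt N(\tilde\theta_N-\theta_0)=\mathbb G_NT^*+o_p(1)$ under $F$ has $\mathcal R(\tilde\theta)=M$. This remains true with $\limsup$ in place of $\liminf$, and with $\mathcal F_{N,K}$ enlarged to allow all $s(V,\pi)$ that leave $\nu$ unchanged.*

One such predictor adds to $\hat\theta_{CE}$ the averages over $\mathcal P$ of the last two terms of (3). The coefficients $h$ and $k$ depend on the centre $F$ of the neighbourhood.

### 4.3. When smoothing helps

Let $k_1=E[g(\omega-1)]/E[\omega-1]$ and $g_1=g-k_1$. The predictor
$$\hat\theta_U=\hat\theta_H-k_1\Big(N^{-1}\sum_{i\in\mathcal S}\pi_i^{-1}-1\Big)$$
uses the raw weights and adjusts for the known population size. Its linear term $T_{g_1}$ lies in $\mathcal H$. Its asymptotic prediction variance therefore equals
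$$M_U=E[g_1^2(\omega-1)]$$
along every sequence of exact surveys.

**Theorem 4.3.** *The unsmoothed predictor $\hat\theta_U$ is minimax, that is $M=M_U$, if and only if*
$$E\big[g_1^2(\omega-1)(\kappa-\nu)\big]+\frac{\{E[\nu(\omega-1)g_1]\}^2}{1-f}\le0. \tag{4}$$

## 5. Illustration with weights unrelated to the response

Suppose that $\pi$ is non-constant and independent of $V$ under $F$. Then $\nu=f$, $\kappa$ is a positive constant, and $\hat\theta_{CE}$ is the unweighted estimator. The weights look like pure noise, so the case for discarding them appears strongest.

We report variances as multiples of $Eg^2/(fN)$. In these units the uncorrected variance of $\hat\theta_{CE}$ is $1$ and the usual correction gives $1-f$. The prediction variance of $\hat\theta_H$ is $1-f+\kappa$. Put
$$d_\pm=\frac{f\kappa\pm\sqrt{f\kappa(1+\kappa-f)}}{1+\kappa}.$$

**Corollary 5.1.** *In this setting the asymptotic prediction variance of $\hat\theta_{CE}$ ranges over $[\,1-f+2d_-,\ 1-f+2d_+]$. The minimax risk is*
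$$1-f+\kappa\quad\text{if }\kappa\le f,\qquad\qquad 1-f+2d_+-d_+^2/\kappa\quad\text{if }\kappa>f .$$
*It is attained by $\lambda\hat\theta_H+(1-\lambda)\hat\theta_{CE}$ with $\lambda=\min(1,d_+/\kappa)$. The Hájek estimator $\hat\theta_H$ is minimax if and only if $\kappa\le f$, and $\hat\theta_{CE}$ is never minimax.*

Since $\hat\theta_H-\hat\theta_{CE}=O_p(N^{-1/2})$, one may compute $\lambda$ from the observed sampling fraction and the observed coefficient of variation of the weights.

**Table 1.** Prediction variances from Corollary 5.1 for $\kappa=0.25$.

| $f$ | Usual value $1-f$ | Range for $\hat\theta_{CE}$ | Hájek | Minimax | $\lambda$ |
|---|---|---|---|---|---|
| 0.01 | 0.990 | 0.905 to 1.083 | 1.240 | 1.074 | 0.19 |
| 0.10 | 0.900 | 0.669 to 1.211 | 1.150 | 1.114 | 0.62 |
| 0.25 | 0.750 | 0.450 to 1.250 | 1.000 | 1.000 | 1 |
| 0.50 | 0.500 | 0.210 to 1.190 | 0.750 | 0.750 | 1 |

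In every row the upper end exceeds one, so even omitting the finite population correction is not conservative.

Every pair $(f,\kappa)\in(0,1)\times(0,\infty)$ arises from a two-valued $\pi$, so we may take limits in the corollary. As $\kappa\to\infty$ the range tends to $[(1-\sqrt f)^2,(1+\sqrt f)^2]$, and the minimax risk tends to its upper end. As $f\to1$ with $\kappa$ fixed, the upper end tends to $4\kappa/(1+\kappa)$. Thus, when $N\to\infty$ first, the prediction variance need not vanish as the sample approaches a census.

Informally, the unfavourable designs work as follows. When the population mean happens to be high, they give the small inclusion probabilities to slightly more of the high responses. Raw weights undo this and smoothed weights do not. The sampling noise is adjusted at the same time, so that the law of the data does not move.

Our extremal designs have a copy of $V_i$ among the design variables, but the ambiguity does not require this. Run them instead on a proxy $V_i'$ for which $E[g\mid V']$ explains a proportion $\varrho$ of the variance of $g$. The residuals are independent and centred given $(D_{\mathcal P},\mathcal S)$, so they contribute $(1-\varrho)(1-f)$. The limiting variances are then $1-f+2\varrho d_\pm$.

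These are worst-case statements over designs that the data cannot distinguish. We do not claim that standard sampling algorithms attain them. If $\pi$ is a function of $V$, as in the election example of Chaudhuri and Handcock (2018), there is no smoothing and the interval of Corollary 4.1 is a point.

## Appendix A. Proofs

**Proof of Lemma 2.1.** For bounded $\phi$,
$$E_N[\phi(V_i,\pi_i);\,\pi_i>0]=E_N[I_i\phi(V_i,\pi_i)/\pi_i].$$
The right side is determined by the law of the data, so it equals $E\phi$. Taking $\phi=1$ shows that $\pi_i>0$ almost surely, and hence $(V_i,\pi_i)\sim F$.

Likewise $E_N[\pi_S\phi(V_S)]=E_N[1\{S\subseteq\mathcal S\}\phi(V_S)]$ has its Poisson value. This completes part 1. Part 2 concerns only the data.

For part 3, $\pi_S$ is a function of $D_{\mathcal P}$, $\Pr(S\subseteq\mathcal S\mid V_{\mathcal P},D_{\mathcal P})=\pi_S$, and $E_N\pi_i=f$ for all $i$. These give the three assumptions. ∎

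### A.1. Construction of exact surveys

Let $\varphi$ be the density of $\gamma_0$, and let $\mathcal L$ be the space of real affine functions of $Lx$. Consider finite signed measures $\Delta$ on the space of $w=(x,y)$ that have finite first moments.

Call $\Delta$ *half-null* if $\int\ell(x)\beta(y)\,d\Delta=0$ for all $\ell\in\mathcal L$ and all bounded measurable $\beta$. Call it *null* if its $x$-marginal also vanishes. Condition (1) says that $\gamma-\gamma_0$ is null. Nullity is preserved by translations and dilations, and hence by convolution with a compactly supported density.

**Lemma A.1.** *If $\gamma$ satisfies (1), it is a weak limit of strictly positive densities $\varphi+\Delta^*$, where $\Delta^*$ is continuous, compactly supported and null. If $\gamma$ has a density, the limit can be taken in $L^1$.*

*Proof.* Change coordinates linearly in $x$ and in $y$ separately, so that both marginals of $\gamma_0$ are standard normal. The cross-covariance $C$ of $\gamma_0$ has operator norm $\tau<1$. Write $\varphi(w)\propto\exp(-|w|_0^2/2)$. Then
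$$|x|\le|w|_0,\qquad |(Cy,y)|_0=|y|,\qquad |(x,C^Tx)|_0=|x|.$$

Fix $\rho\in(0,1)$ close to one. Let $\gamma^\rho$ and $\gamma_0^\rho$ be the images of $\gamma$ and $\gamma_0$ under $w\mapsto\rho w$, and put $\Delta=\gamma^\rho-\gamma_0^\rho$. With $\Psi(t)=\exp\{t^2/(2\rho)\}$, define
$$[\mu]=\int\Psi(|w|_0)\,d|\mu|,\qquad [e]=\int\Psi(|x|)\,d|e|$$
for signed measures $\mu$ in $w$ and $e$ in $x$. Constants $K$ may depend on $\rho$.

*Step 1: truncation.* Choose finitely many points $\xi_j$ and functions $\ell_j\in\mathcal L$ such that $\ell=\sum_j\ell(\xi_j)\ell_j$ for all $\ell\in\mathcal L$. Define a signed kernel by
$$J\delta_{(x,y)}=\sum_j\ell_j(x-Cy)\,\delta_{(Cy+\xi_j,\,y)} .$$
Since $\mathcal L$ is translation invariant, $\mu-J\mu$ is half-null for every compactly supported $\mu$. Moreover
$$[J\delta_{(x,y)}]\le K(1+|x|+|y|)\,\Psi(|y|+K). \tag{5}$$
Both marginals of $|\Delta|$ are at most twice the law $N(0,\rho^2\mathrm{Id})$, and $1/\rho<1/\rho^2$. So $\Psi(|x|)$ is $|\Delta|$-integrable, and by Hölder's inequality so is the right side of (5).

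Also $J\Delta=0$. Indeed, for bounded compactly supported $\Phi$, each $\ell_j(x-Cy)\Phi(Cy+\xi_j,y)$ is a finite sum of products $\ell(x)\beta(y)$ with $\beta$ bounded.

Split $\Delta=\Delta_{\rm in}+\Delta_{\rm out}$ according to whether $|w|_0\le r$. Then $[J\Delta_{\rm in}]=[J\Delta_{\rm out}]\to0$ as $r\to\infty$. The measure $(1-J)\Delta_{\rm in}$ is compactly supported and half-null. Its $x$-marginal $e_0$ is the negative of that of $(1-J)\Delta_{\rm out}$, so $[e_0]\to0$.

*Step 2: repair of the marginal.* Let $\Lambda$ lift a measure in $x$ to the graph $y=C^Tx$, so that $[\Lambda e]=[e]$. Because $\tau<1$, (5) gives an $r_0$, not depending on $r$, with the following property. For $|x|>r_0$, the atoms of $J\Lambda\delta_x$ have first component of length at most $|x|-1$, and $[J\Lambda\delta_x]\le\Psi(|x|)/2$.

Recursively, let $e_i'$ be the restriction of $e_i$ to $\{|x|>r_0\}$, and let $e_{i+1}$ be the $x$-marginal of $J\Lambda e_i'$. Then $[e_{i+1}]\le[e_i]/2$, and $e_i=0$ for large $i$. Put
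$$\bar e=\sum_i(e_i-e_i'),\qquad \mu=\sum_i(1-J)\Lambda e_i'+\bar e\otimes\delta_0 .$$
The $x$-marginal of $\mu$ telescopes to $e_0$, and $[\mu]\le K[e_0]$.

The first sum in $\mu$ is half-null, and $e_0$ annihilates $\mathcal L$. Hence $\bar e$ annihilates $\mathcal L$, and $\mu$ is half-null. Therefore
$$\Delta_r=\Delta_{\rm in}+\eta_r,\qquad \eta_r=-J\Delta_{\rm in}-\mu,$$
is null and compactly supported, and $[\eta_r]\to0$.

*Step 3: smoothing.* Let $\chi$ be a continuous probability density supported in $\{|w|_0\le1-\rho\}$. Since $1/\rho>1$,
$$|\eta_r*\chi|(w)\le K[\eta_r]\big/\Psi\big((|w|_0-1)_+\big)\le K'[\eta_r]\,\varphi(w).$$
The inequality $|w|_0^2\le|w-w'|_0^2/\rho^2+|w'|_0^2/(1-\rho^2)$ gives $\gamma_0^\rho*\chi\le(1+\epsilon)\varphi$, where $\epsilon>0$ tends to zero as $\rho\to1$.

Set $\Delta^*=(1-\epsilon)\Delta_r*\chi$. Since $\Delta_{\rm in}\ge-\gamma_0^\rho$,
$$\varphi+\Delta^*\ge(\epsilon^2-K'[\eta_r])\,\varphi>0$$
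for large $r$. As $r\to\infty$, this density tends in $L^1$ to $\varphi+(1-\epsilon)(\gamma^\rho-\gamma_0^\rho)*\chi$. As $\rho\to1$, the latter tends weakly to $\gamma$, and in $L^1$ if $\gamma$ has a density. ∎

**Proof of Theorem 3.1.** In an exact survey $x_N$ and $y_N$ each have their Poisson law, and $E_N[Lx_N\mid V_{\mathcal P},D_{\mathcal P}]=y_N$. Their second moments are bounded, so (1) holds in the limit.

For the converse, by Lemma A.1 and a diagonal argument it suffices to obtain each $\varphi+\Delta^*$ as a total variation limit of jittered vectors. We use Poisson surveys for small $N$, and write $p$ for $p^{(N)}$.

*Step 1: the law of $(a,c)$.* Let $q_N(a,c)$ be the mass function in the Poisson survey. We also regard it as a function on the $(x,y)$ grid, whose cells have volume $v_N$. The vector $(a,c-La)$ is multinomial, with cell probabilities converging to positive limits. By Stirling's formula, $q_N/v_N-\varphi\to0$ uniformly on compact sets.

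Fix non-zero, non-negative, continuous functions $\chi_1(x)$ and $\chi_2(y)$ with compact support. Restrict $\Delta^*$ to the grid and correct it twice.

* For each $y$, subtract $\chi_1(x)\ell_y(x)$, with $\ell_y\in\mathcal L$ chosen so that the sum over $x$ against every member of $\mathcal L$ vanishes.
* Then, for each $x$, subtract the multiple of $\chi_2(y)$ that makes the sum over $y$ vanish.

The second correction forms linear combinations of $y$-sections, so it preserves the effect of the first. Both corrections tend to zero uniformly. This is because the Riemann sums of $\Delta^*$ converge uniformly to vanishing integrals, while the Gram matrices of $\mathcal L$ with weight $\chi_1$ have a positive definite limit.

Multiply the result by $v_N$ and call it $\Delta_N$. It is a null measure on the grid, supported in a fixed compact set. For some $\eta>0$ and all large $N$,
$$q_N+\Delta_N\ge\eta\,q_N. \tag{6}$$
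By Scheffé's lemma, the jittered version of $q_N+\Delta_N$ converges in total variation to $\varphi+\Delta^*$.

*Step 2: the population counts of the weights.* Let $b$ count the population units in each cell of $\mathcal X$, so that $c=Lb$. Call a non-negative measure $\mu(a,b)$ on integer vectors *balanced* if it is supported on $0\le a\le b$ and
$$\sum_a\mu(a,b)\,(a/\pi-b)=0\quad\text{for every }b.$$
The law $\mu_0$ of $(a,b)$ in the Poisson survey is balanced. We construct a balanced law under which $(a,Lb)$ has law $q_N+\Delta_N$.

Under $\mu_0$, given $b$, the coordinates of $a$ are independent binomials. Keep only those $b$ with $|b-Np|_\infty\le N^{2/3}$. From each binomial delete the mass farther than $N^{2/3}$ from its mean. Then restore the mean by scaling down the mass on one side of it.

By Hoeffding's inequality the deleted first moments are $O(Ne^{-2N^{1/3}})$, while the one-sided first moments exceed one. We thus obtain a balanced $\mu\le\mu_0$ such that $\mu_0-\mu$ is balanced and has mass $o(N^{-j})$ for every $j$.

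Fix $c$ with $\Delta_N(\cdot,c)\not\equiv0$. All estimates below are uniform in such $c$. Put
$$m(a)=\sum_{b:Lb=c}\mu(a,b)+\Delta_N(a,c).$$
By (6), for large $N$ we have $m\ge0$ everywhere, and $m\ge\eta q_N(\cdot,c)/2$ on any fixed compact set of $x$. The total mass of $m$ is at most $\sum_aq_N(a,c)$. By the local limit theorem, the normalised $m$ therefore dominates a fixed multiple of the uniform law on the grid points with $|x|\le1$.

Let $\bar b$ and $\Sigma$ be the mean and covariance of $a/\pi$ under the normalised $m$. The domination gives $\Sigma^{-1}=O(1/N)$. On the support of $m$ we have $a/\pi=Np+O(N^{2/3})$. Also $L\bar b=c$, because $\mu$ is balanced and $\Delta_N$ is null.

Choose an integer-valued random vector $\beta$ with mean $\bar b$, with $L\beta=c$, and with $\beta-\bar b$ bounded. To do so, randomly round all but one coordinate for each value of $V$, and let the sum determine the last. Replace the part of $\mu$ on $\{Lb=c\}$ by
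$$m(a)\Pr(\beta=b)\big\{1+(b-\bar b)^T\Sigma^{-1}(a/\pi-\bar b)\big\}. \tag{7}$$
The factor in braces is $1+O(N^{-1/3})$, so (7) is non-negative. On its support $0\le a\le b$ for large $N$, because all inclusion probabilities are below one. Summing (7) over $b$ gives $m(a)$. Given $b$, the mean of $a/\pi$ under (7) is $\bar b+\Sigma\Sigma^{-1}(b-\bar b)=b$.

Make this replacement for each such $c$ and add back $\mu_0-\mu$. The result is the required balanced law $\tilde\mu$.

*Step 3: the survey.* Let the $V_i$ be i.i.d. and let $D_i=(V_i,U_i)$, with independent uniform $U_i$. Using $U_{\mathcal P}$, draw $b$ from $\tilde\mu(b\mid c)$. Again using $U_{\mathcal P}$, allot the units with each value of $V$ uniformly at random to the corresponding cells, with counts $b$. The allotment is a function of $D_{\mathcal P}$.

With fresh randomness draw $a$ from $\tilde\mu(a\mid b)$, and take a simple random sample of that size in each cell. By balance, the inclusion probability of each unit given $D_{\mathcal P}$ is the one attached to its cell.

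Since $\Delta_N$ is null, $c$ has its multinomial law under $\tilde\mu$. Hence $(a,c)$ has law $q_N+\Delta_N$ in this survey, and $a$ has its Poisson law. Given $(a,c)$, the data are a uniformly random arrangement with counts $a$. The survey is therefore exact. ∎

### A.2. Gaussian limits and general laws

Define
$$\mathcal Z=\{\zeta\in\mathcal O:\ P\zeta=Pg,\ \|\zeta\|\le\|g\|\},\qquad R(T,\zeta)=\|T\|^2+\|g\|^2-2\langle T,\zeta\rangle .$$
Let $\mathcal Z^\circ$ be the subset where $\|\zeta\|<\|g\|$. It is dense in $\mathcal Z$ because $Qg\ne0$. As $\zeta$ runs over $\mathcal Z$, $Q\zeta$ runs over the ball of radius $\|Qg\|$ in $\mathcal O\cap\mathcal H^\perp$. Hence
$$\{R(T,\zeta):\zeta\in\mathcal Z\}=[R_-(T),R_+(T)]. \tag{8}$$

**Lemma A.2.** *Let $F$ have finite support and let $\zeta=T_z\in\mathcal Z^\circ$. There is a non-degenerate Gaussian law $\gamma$ satisfying (1) under which*
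$$g^Ty=z^Tx+\varepsilon,\qquad \varepsilon\sim N(0,\|g\|^2-\|\zeta\|^2)\ \text{independent of }x .$$
*In particular, $u^Tx-g^Ty$ has variance $R(T_u,\zeta)$.*

*Proof.* Give $x$ its law under $\gamma_0$ and put $\mathbb GT_u=u^Tx$. This is an isometry on $\mathcal O$. Let $\mathcal G$ be the space of centred functions of $V$. The map $Q$ is injective on $\mathcal G$.

Define an isometry $\mathbb B$ on $Q\mathcal G$ as follows. Set $\mathbb BQg=\mathbb GQ\zeta+\varepsilon$, and send an orthonormal basis of the complement of $Qg$ to further independent standard normals. Then $\mathbb B$ is independent of the restriction of $\mathbb G$ to $\mathcal H$, that is, of $Lx$.

Define $y$ by $m^Ty=\mathbb GPm+\mathbb BQm$ for $m\in\mathcal G$. The pair $(Lx,y)$ has the same covariance as under $\gamma_0$, so (1) holds. The conditional covariance of $y$ given $x$ is non-singular, and $g^Ty=\mathbb G\zeta+\varepsilon$. ∎

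We next approximate a general $F$ by laws with finite support. Write $\pi=G(V,U)$ and $I=1\{U'\le\pi\}$. Here $G(v,\cdot)$ is the conditional quantile function, and $U,U'$ are independent uniforms, independent of $V$.

Fix an integer $r\ge2/\delta$. Let $\bar\pi$ be $G(V,\lceil rU\rceil/r)$ rounded up to a multiple of $1/r$, and let $\bar I=1\{U'\le\bar\pi\}$. Let $\bar V$ record the rounded-up values of $G(V,j/r)$ for $j=1,\dots,r$, together with $V1\{|V|\le r\}$ rounded to a grid of mesh $1/r$.

The law $\bar F$ of $(\bar V,\bar\pi)$ has finite support. The variables $V$ and $\bar\pi$ are independent given $\bar V$. By monotonicity of $G$,
$$\pi\le\bar\pi\le1-\delta/2,\qquad E[\bar\pi-\pi\mid V]\le2/r. \tag{9}$$
Bars denote objects defined from $\bar F$, with $\bar u=E[u\mid\bar V,\bar\pi]$. In particular $\bar g=E[g\mid\bar V]$.

A survey constructed for $\bar F$ in Theorem 3.1 *lifts* to a survey for $F$. Independently for each unit:

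* draw $V_i$ from its conditional law given $\bar V_i$;
* draw $\pi_i$ from its conditional law given $(V_i,\bar\pi_i)$;
* if the unit was selected, retain it with probability $\pi_i/\bar\pi_i$.

Add $V_i$ and the uniform variable used to draw $\pi_i$ to the design variables. The $V_i$ are then i.i.d., and the inclusion probability of unit $i$ is $\pi_i$. The new data arise from the old by the same unitwise Markov kernel as in the Poisson case. So the lifted survey is exact, and the two data sets have their Poisson joint law.

**Lemma A.3.** *As $r\to\infty$, $\bar u\to u$ and $\bar T_{\bar u}\to T_u$ in $L^2$ for each $u\in L^2(F)$. For each $\zeta\in\mathcal Z^\circ$ there are $\bar\zeta\in\bar{\mathcal Z}^\circ$, for large $r$, with $\bar\zeta\to\zeta$.*

*Proof.* Approximation by bounded continuous functions gives $\bar u\to u$. Also
$$\|u(I/\pi-\bar I/\bar\pi)\|^2=E[u^2(1/\pi-1/\bar\pi)]\to0$$
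by (9) and dominated convergence. This proves the first claim.

For $m=m(\bar V)$, the same identity gives $\|\bar T_m-T_m\|^2\le2Em^2/(r\delta^2)$, whereas $\|\bar T_m\|^2\ge\delta Em^2/2$. So unit vectors of $\bar{\mathcal H}$ are uniformly close to $\mathcal H$.

Let $\zeta=T_z$. Since $g-\zeta\perp\mathcal H$, it follows that $\bar P(\bar g-\bar T_{\bar z})\to0$. Take $\bar\zeta=\bar T_{\bar z}+\bar P(\bar g-\bar T_{\bar z})$. ∎

### A.3. The prediction bounds

**Proof of Theorem 4.1.** In an exact survey, $\mathbb G_N$ preserves inner products on $\mathcal O$, because $\mathbb G_NT$ is a function of the data. It also preserves the norm of $g$. For $m=m(V)$, conditioning on $(V_{\mathcal P},D_{\mathcal P})$ gives
$$E_N[\mathbb G_NT_m\,\mathbb G_Ng]=E[mg]=\langle T_m,g\rangle .$$
Thus $\mathbb G_NP(T-g)$ is orthogonal to both $\mathbb G_NQT$ and $\mathbb G_NQg$, and these have norms $\|QT\|$ and $\|Qg\|$. The triangle inequality proves part 1.

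For part 2, let $T=T_u$ and $\zeta\in\mathcal Z^\circ$, and take $\bar\zeta$ from Lemma A.3. Theorem 3.1 and Lemma A.2 give exact surveys for $\bar F$ along which
$$\mathbb G_N(\bar T_{\bar u}-\bar g)\Rightarrow N\big(0,\bar R(\bar T_{\bar u},\bar\zeta)\big).$$
This variance tends to $R(T,\zeta)$ as $r\to\infty$.

In the lifted surveys, $\mathbb G_N(T-\bar T_{\bar u})$ and $\mathbb G_N(g-\bar g)$ are each normalised sums of i.i.d. centred terms. Their second moments tend to zero as $r\to\infty$, uniformly in $N$. A diagonal argument and (8) finish the proof. ∎

**Proof of Corollary 4.1.** The squares of $\mathbb G_NT_{CE}$ and $\mathbb G_Ng$ are uniformly integrable, so the first claim follows from Theorem 4.1 and Assumption 2.

The interval has length $4\|QT_{CE}\|\,\|Qg\|$. Since $T_{CE}=T_{g\pi/\nu}$, the length vanishes exactly when $g\pi/\nu$ is a function of $V$. This is the condition $g\kappa=0$. Finally, any variance estimator has the same law in all exact surveys, so it cannot converge to two different limits. ∎

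**Proof of Theorem 4.2.** *Upper bound.* The functional $R_+$ is continuous, convex and coercive on the closed affine set $\mathcal A$, so it has a minimiser $T_u$.

Given $V$, project $u$ on the span of $1$ and $\pi$ in the inner product $E[u_1u_2/\pi\mid V]$. Call the result $u'$. Then
$$E[u-u'\mid V]=E[(u-u')/\pi\mid V]=0.$$
So $T_{u'}\in\mathcal A$, and $T_{u-u'}$ is orthogonal to $\mathcal H$ and to $T_{u'}$. Hence $R_+(T_{u'})\le R_+(T_u)$. An element of $\mathcal A$ with $u'$ affine in $\pi$ has the form (3).

Take any sequence of laws from the enlarged neighbourhoods, with $K$ fixed. The likelihood ratios of $V_{\mathcal P}$ and of the data have second moments at most $e^{K^2}$. So the expansions of $\theta_{\mathcal P}$ and $\tilde\theta_N$ persist.

Because $\nu$ is unchanged, $T^*$ and $g$ have equal means under the perturbed law. Theorem 4.1 then bounds $E_N(\mathbb G_NT^*-\mathbb G_Ng)^2$ by (2), computed under that law for their centred versions.

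Now $\|P(T^*-g)\|^2=\operatorname{Var}(T^*-g)-\|Q(T^*-g)\|^2$, and $\|QX\|^2=\inf_m\operatorname{Var}(X-Im(V)/\pi)$ for centred $X$. The perturbation changes every variance by a factor within $1\pm K/\sqrt N$. The bound therefore tends to $M$.

*Duality.* For centred $s=s(V)\in L^2$, put
$$s_0=-E[\nu s]/(1-f),\qquad S_s=Is+(1-I)s_0 .$$
Then $S_s\in\mathcal O$, and
$$\langle S_s,T_u\rangle=E[su],\qquad \|S_s\|^2=E[\nu s^2]+\frac{(E[\nu s])^2}{1-f}. \tag{10}$$
Thus $\mathcal A=\{T\in\mathcal O:\langle T,S_s\rangle=E[gs]\text{ for all }s\}$.

The set $\mathcal Z$ is convex and weakly compact. The function $R(T,\zeta)=\|T-\zeta\|^2+\|g\|^2-\|\zeta\|^2$ is convex and continuous in $T$, and affine and weakly continuous in $\zeta$. Under these conditions Sion's (1958) minimax theorem allows us to exchange the minimum over $\mathcal A$ and the maximum over $\mathcal Z$. Using (8) and the formula for the distance from $\zeta$ to $\mathcal A$, we get
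$$M=\sup_{\zeta\in\mathcal Z^\circ,\ s\neq0}B(\zeta,s),\qquad B(\zeta,s)=\|g\|^2-\|\zeta\|^2+\frac{(E[gs]-\langle\zeta,S_s\rangle)^2}{\|S_s\|^2}. \tag{11}$$

*Lower bound for finite support.* We bound the risk of predicting $\mathbb G_Ng$. Fix $s\ne0$ and $\zeta=T_z\in\mathcal Z^\circ$, and let $(x,y)\sim\gamma$ as in Lemma A.2.

Consider the following Gaussian problem with unknown $t\in\mathbb R$. One observes $X=x+t\,ps$, where the product $ps$ is coordinatewise, and predicts
$$g^Ty+tE[gs]=z^TX+t\big(E[gs]-\langle\zeta,S_s\rangle\big)+\varepsilon .$$
By (10), the information about $t$ in $X$ is $\|S_s\|^2$. Under the prior $N(0,\sigma^2)$ the posterior law of the target is normal. Its variance $B_\sigma$ is $B(\zeta,s)$ with $\|S_s\|^2$ replaced by $\|S_s\|^2+\sigma^{-2}$.

Let $\mathcal R_K$ be the minimax risk in this problem over $|t|\le K/\max|s|$, with squared loss truncated at $K$. The posterior mean is the Bayes rule for truncated squared loss. So for $K'\le K$ and standard normal $Z$,
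$$\mathcal R_K\ge E\min(B_\sigma Z^2,K')-K'\Pr\big(\sigma|Z|>K/\max|s|\big).$$
Letting $K$, $K'$ and $\sigma$ tend to infinity in turn gives $\lim_K\mathcal R_K\ge B(\zeta,s)$.

Now take any sequence of predictors. In the surveys of Theorem 3.1 the data, given $(a,c)$, are a uniform arrangement with counts $a$. The $N$th predictor is therefore a randomised function of the jittered $N^{-1/2}(a/\pi-Np)$, and this function does not depend on $t$. Extend it by zero to infeasible counts. It is then a rule in the Gaussian problem.

Choose $t_N$ with $|t_N|\le K/\max|s|$ at which this rule has risk at least $\mathcal R_K-1/N$. Apply Theorem 3.1 to $\gamma$ and $p^{(N)}=p(1+t_Ns/\sqrt N)$. In the resulting surveys,
$$N^{-1/2}(a/\pi-Np)=x_N+t_N\,ps,\qquad \mathbb G_Ng=g^Ty_N+t_NE[gs].$$
The loss is bounded and Lipschitz, and the jittered $(x_N,y_N)$ converges to $\gamma$ in total variation. The risk in these surveys is therefore at least $\mathcal R_K-o(1)$.

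*Lower bound in general.* Apply the preceding argument to $\bar F$, $\bar g$, $\bar\zeta$ and $\bar s$, and lift the surveys. The perturbation depends only on $\bar V$, so the lifting kernel does not depend on $t$. A predictor based on the lifted data is thus a randomised predictor in the finite model.

In the lifted surveys,
$$\sqrt N(\theta_{\mathcal P}-\theta_0)=\mathbb G_N\bar g+\mathbb G_N(g-\bar g)+o_p(1).$$
The middle term is centred, with second moment tending to $\|g-\bar g\|^2$. Since $\min(|\cdot|,\sqrt K)$ is subadditive, Minkowski's inequality gives
$$\mathcal R(\tilde\theta)^{1/2}\ge\bar B(\bar\zeta,\bar s)^{1/2}-\|g-\bar g\|.$$
As $r\to\infty$ we have $\bar g\to g$, $\bar\zeta\to\zeta$, $\bar s\to s$ and $\bar S_{\bar s}\to S_s$ in $L^2$. So $\mathcal R(\tilde\theta)\ge B(\zeta,s)$, and (11) completes the proof. ∎

**Proof of Theorem 4.3.** We have $T_{g_1}\in\mathcal A\cap\mathcal H$ and $T_{g_1}-g=(I/\pi-1)g_1$. Hence $R_+(T_{g_1})=M_U$.

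The function $s=g_1(\omega-1)$ is centred. Write $S=S_s$. For $m=m(V)$,
$$\langle T_{g_1}-g,T_m\rangle=E[sm]=\langle S,T_m\rangle.$$
So $PS=P(T_{g_1}-g)$ and $M_U=\|PS\|^2+\|Qg\|^2$. By (10) and the identity $\nu(\omega-1)-1=\kappa-\nu$, the left side of (4) equals
$$\|S\|^2-M_U=\|QS\|^2-\|Qg\|^2 .$$

Every element of $\mathcal A$ is $T_{g_1}+W$ with $\langle W,S\rangle=0$. Then $\langle PS,PW\rangle=-\langle QS,QW\rangle$, and (2) becomes
$$R_+(T_{g_1}+W)=M_U+\|W\|^2+2\|QW\|\,\|Qg\|-2\langle QS,QW\rangle. \tag{12}$$
If $\|QS\|\le\|Qg\|$, this is at least $M_U$.

Otherwise take $W_0=I\nu(s-s_0)(1/\nu-1/\pi)$. Then $T_{g_1}+tW_0\in\mathcal A$ for all $t$. Also $S-W_0=T_{\nu(s-s_0)}\in\mathcal H$, so $QW_0=QS$. With $W=tW_0$, the right derivative of (12) at $t=0$ is $2\|QS\|(\|Qg\|-\|QS\|)<0$. Hence $M<M_U$. ∎

**Proof of Corollary 5.1.** Scale so that $Eg^2=1$. Consider the orthogonal projection on the functions of the form $g(V)\phi(\pi,I)$. It maps $\mathcal H$ into itself, so it commutes with $P$. It also fixes $g$, and so it does not increase $R_+$. It sends (3) to
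$$T^\lambda=Ig\{\lambda/\pi+(1-\lambda)/f\}$$
for some real $\lambda$. It therefore suffices to minimise over $\lambda$.

Here $\omega=(1+\kappa)/f$, $Pg=T_g/\omega$ and $PT_{CE}=T_g/(1+\kappa)$. Consequently
$$\|Qg\|^2=\frac{1+\kappa-f}{1+\kappa},\qquad \|QT^\lambda\|^2=\frac{(1-\lambda)^2\kappa}{f(1+\kappa)},$$
$$\|T^\lambda\|^2=\frac{1+\lambda^2\kappa}{f},\qquad \langle T^\lambda,Pg\rangle=1-\frac{(1-\lambda)\kappa}{1+\kappa}.$$
Substitution in (2) gives, for $\lambda\le1$,
$$fR_\pm(T^\lambda)=1-f+\lambda^2\kappa+2(1-\lambda)d_\pm .$$
Taking $\lambda=0$ gives the range for $\hat\theta_{CE}$.

For $\lambda\ge1$ the roles of $d_+$ and $d_-$ are exchanged. Since $d_-<0$, $R_+$ is increasing there. So the unique minimiser is $\lambda=\min(1,d_+/\kappa)$, which is positive. Finally, $d_+\ge\kappa$ is equivalent to $f\ge\kappa(1+\kappa-f)$, that is, to $\kappa\le f$. ∎
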